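\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}{Definition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cool}{\textsc{Cool}}
\newcommand{\tpi}{\tilde\pi}

\title{Simulated Annealing in Relaxation Time\\ Times the Square Root of the Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the cost of simulated annealing (SA) when all that is known about its Markov chains is a bound $\tau$ on their relaxation times. Let $h$ be the entropy of the search space, that is, $h=\log k$ for $k$ equally weighted states. The standard guarantee for sampling from a Gibbs measure is $\tilde{\mathcal O}(\tau h)$ steps, and we show that no schedule fixed in advance improves on it by more than logarithmic factors. Our main result is that an adaptive cooling rule needs only $\tilde{\mathcal O}(\tau\sqrt h)$ steps, for arbitrary energies and arbitrary chains, and that every algorithm needs $\Omega(\tau\sqrt h)$. In this generality the square root was previously attained by a quantum algorithm. As a consequence we find the minimax regret on graphs whose Metropolis chains have relaxation time at most $\tau$, where $\tau\geq h$. It is $\tilde\Theta(\tau\sqrt h)$ with exact observations, and $\tilde\Theta(h^{5/4}\sqrt{\tau n})$ over $n$ rounds with noise of finite variance. Both rates are attained by SA.
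\end{abstract}

\section{Introduction}

Let $\A$ be a set of $k$ arms (or states), and suppose that we wish to solve
\begin{equation}\label{problem}
\min_{a\in\A}\ \mu_a,\qquad \mu_a:=\EX\,X_a,
\end{equation}
where a pull of arm $a$ returns an independent copy of the loss $X_a$. Fix a minimizer $a^*$ and put $\Delta_a:=\mu_a-\mu_{a^*}$. A learner who pulls $a_1,\dots,a_n$ has regret
\[
R_n:=\EX\sum_{t=1}^n\Delta_{a_t}.
\]
Simulated annealing \cite{kirk} approaches (\ref{problem}) by following the Gibbs measures $\pi_\beta\propto\pi_0e^{-\beta\mu}$ with a Markov chain while the inverse temperature $\beta$ increases.

Shah \cite{shah} proposed to judge SA by its regret, with exact and with noisy observations, and argued that it is an efficient way to explore a graph of arms. For general graphs his bounds have the form $n^{1-c}$, with $c$ depending on the landscape. His noisy analysis rests on the spectral gap of the chain and keeps a running average for every arm. However, SA is mostly used when $k$ is far too large for every arm to be visited. The relevant parameters are then the relaxation time $\tau$ (the inverse spectral gap) and the entropy $h=\log k$. This paper asks how much sampling and exploration must cost in terms of these two parameters, and whether SA achieves that cost.

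\subsection{Related Literature and Contributions}

The classical theory \cite{hajek,holley} concerns logarithmic cooling on a fixed landscape. It was extended to noisy observations in \cite{gelfand,gutjahr,bout,shah}. Nguyen et al.\ \cite{nguyen} bound the optimization error of noisy SA independently of $k$, for functions satisfying a convexity condition on the graph.

The results closest to ours come from sampling and counting. A fixed schedule of $\tilde{\mathcal O}(h)$ temperatures provides a warm start at each of them \cite{bsvv,svv}, and so gives a sample in $\tilde{\mathcal O}(\tau h)$ steps. \v{S}tefankovi\v{c}, Vempala and Vigoda \cite{svv} proved that a schedule of length $\tilde{\mathcal O}(\sqrt h)$ always exists. They find it using samples at temperatures that the schedule has not yet reached, and warm starts for those samples are prepared along the long fixed schedule. Their method therefore speeds up counting, but not the production of a first sample. Later work on counting, such as \cite{kolm,guo}, takes a sampling oracle as given.

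Harrow and Wei \cite{hw} removed this obstacle with a quantum algorithm, which finds and follows the short schedule in $\tilde{\mathcal O}(\sqrt{\tau h})$ quantum walk steps. The classical sampler they compare with uses the fixed schedule. Classically, a short schedule can be written down in advance under additional structure, such as log-concavity \cite{lv}. Recent analyses of annealing along a given path include \cite{he,costa}. We know of no earlier classical sampler with cost $\tilde{\mathcal O}(\tau\sqrt h)$ under a spectral gap assumption alone.

\medskip
\textit{Contributions:}
\begin{enumerate}
\item[(i)] Section 3 contains the main result (Theorem \ref{main}). For any energy and any family of chains with relaxation time at most $\tau$, a bisection rule samples from the target Gibbs measure in $\tilde{\mathcal O}(\tau\sqrt h)$ steps while storing two states. Thus, for producing classical samples, the square root in $h$ in \cite{hw} does not require a quantum computer. Fixed schedules need $\Omega(\tau h/\log h)$ steps (Proposition \ref{fixed}).
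\item[(ii)] Section 4 combines this rule with an exactly reversible Metropolis step for noisy losses. The resulting learner moves only along edges and has regret $\mathcal O(h^{5/4}\sqrt{\tau n\log n})$ (Theorem \ref{noisy}).
\item[(iii)] Section 5 proves the lower bounds $\Omega(\tau\sqrt h)$ and $\Omega(h^{5/4}\sqrt{\tau n})$ for all algorithms, including those that know the graph and may jump anywhere (Theorem \ref{lower}).
\end{enumerate}

Several ingredients are borrowed. Our count of temperatures is a version of the convexity argument of \cite{svv}, and binary search for the next temperature appears in \cite{svv,hw}. The statistic that we test is the one in the swap move of parallel tempering \cite{geyer}. Inequality (\ref{mix}) below is the expander mixing lemma \cite{alon}. The new point is Lemma \ref{attempt}, which shows that the test can be trusted \emph{even when the chain has not mixed}.

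\medskip
\textbf{Notation:} The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\nu(g)=\sum_x\nu(x)g(x)$. Total variation (TV) distance is half the $\ell_1$ distance. Tildes on $\mathcal O$ and $\Theta$ hide logarithmic factors, which are explicit in the theorems.

\section{Problem Formulation and the Algorithm}

An annealing problem is specified by the following data.
\begin{itemize}
\item A positive probability vector $\pi_0$ on $\A$, an energy $\mu$, and a target inverse temperature $b$. The Gibbs measures are $\pi_\beta(a)=\pi_0(a)e^{-\beta\Delta_a}/Z(\beta)$.
\item For each $\beta\in[0,b]$, a Markov kernel $P_\beta$ with stationary law $\pi_\beta$. Its Dirichlet form is
\[
\E_\beta(g):=\frac12\sum_{x,y}\pi_\beta(x)P_\beta(x,y)\big(g(x)-g(y)\big)^2 .
\]
\end{itemize}
The kernels need not be reversible, and kernels at different temperatures need not be related.

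\medskip
\textbf{Assumptions:}
\begin{enumerate}
\item[(i)] We know a number $\tau\geq1$ such that $\Var_{\pi_\beta}(g)\leq\tau\E_\beta(g)$ for all $g$ and all $\beta\in[0,b]$.
\item[(ii)] The initial arm is drawn from $\pi_0$.
\item[(iii)] (Only for statements about regret.) The losses satisfy $\EX X_a^2\leq1$, so that $\Delta_a\le2$. There is a proposal kernel $q$, reversible with respect to $\pi_0$, and $P_\beta$ is the Metropolis kernel:
\[
P_\beta(x,y)=q(x,y)e^{-\beta(\mu_y-\mu_x)^+},\qquad y\neq x.
\]
After pulling $x$, the learner may pull $x$ again or any $y$ with $q(x,y)>0$.
\end{enumerate}

Let $h\geq\max\{1,\log(1/\pi_0(a^*))\}$. If $\pi_0$ is uniform and $k\ge3$, one may take $h=\log k$. For every law $\nu$,
\[
\KL(\nu\|\pi_\beta)=\KL(\nu\|\pi_0)+\beta\nu(\Delta)+\log Z(\beta),\qquad e^{-h}\leq Z(\beta)\leq1 .
\]
Consequently
\begin{equation}\label{free}
\beta\nu(\Delta)\leq\KL(\nu\|\pi_\beta)+h,\qquad \beta\pi_\beta(\Delta)\le h,\qquad D:=\KL(\pi_b\|\pi_0)\leq h .
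\end{equation}
For an interval $I=[\beta,\beta']$, define
\begin{equation}\label{jeff}
u_I:=\log\frac{\pi_\beta}{\pi_{\beta'}},\qquad
J_I:=\pi_\beta(u_I)-\pi_{\beta'}(u_I)=(\beta'-\beta)\big(\pi_\beta(\mu)-\pi_{\beta'}(\mu)\big).
\end{equation}
Thus $J_I$ is the symmetrized KL divergence, and $u_I$ equals $(\beta'-\beta)\mu$ plus an unknown constant. We abbreviate $J:=J_{[0,b]}$.

Given $\epsilon\in(0,1)$, set
\[
T:=\lceil4\tau\log(1/\epsilon)\rceil,\qquad M_\beta:=\big((\mathrm{Id}+P_\beta)/2\big)^T.
\]
If $\pi_\beta(g)=0$, then in $L^2(\pi_\beta)$ we have $\|(g+P_\beta g)/2\|^2\leq\|g\|^2-\E_\beta(g)/2\leq(1-\frac1{2\tau})\|g\|^2$. Iterating and applying the Cauchy--Schwarz inequality gives, for all $f$ and $g$,
\begin{equation}\label{mix}
\big|\pi_\beta(f\,M_\beta g)-\pi_\beta(f)\pi_\beta(g)\big|\leq\epsilon\,\|f\|_{L^2(\pi_\beta)}\|g\|_{L^2(\pi_\beta)} .
\end{equation}

With exact observations, the \emph{label} $\Lambda_I(x)$ of an arm $x$ is the integer nearest to $(\beta'-\beta)\mu_x$. The sampler draws $x\sim\pi_0$ and returns $\Cool([0,b],x)$.

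\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1:} $\Cool(I,x)$, annealing by bisection

\smallskip
\textbf{Input:} An interval $I=[\beta,\beta']$ and an arm $x$.

\smallskip
\textbf{(a)} Compute $\Lambda_I(x)$. Draw $x'\sim M_{\beta'}(x,\cdot)$ and compute $\Lambda_I(x')$.

\smallskip
\textbf{(b)} If $|\Lambda_I(x)-\Lambda_I(x')|\leq3$, declare \emph{success} and draw $z\sim M_{\beta'}(x',\cdot)$. Otherwise declare \emph{failure} and draw $z\sim M_\beta(x,\cdot)$.

\smallskip
\textbf{(c)} After a success, return $z$. After a failure, let $I_-$ and $I_+$ be the left and right halves of $I$, and return $\Cool(I_+,\Cool(I_-,z))$.
\end{minipage}}
\end{center}
We call steps (a) and (b) together an \emph{attempt} on $I$. An attempt uses $2T$ steps of the chains and two labels.

\subsection{Why a trial run is informative}

We first explain the idea informally. Suppose that we jump from $\beta$ to $\beta'$ and find that the energy has hardly changed. One might fear that $\pi_{\beta'}$ lives far away and that the chain has not yet found it. Finding it can indeed take about $\tau h$ steps.

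Leaving the current energy band, however, is much faster. On a band of width $1/(\beta'-\beta)$ the measures $\pi_\beta$ and $\pi_{\beta'}$ are proportional up to a constant factor. Our starting point is therefore well spread over its band, as seen by $\pi_{\beta'}$. A chain with a spectral gap, started in this way, leaves a set of small stationary mass in about $\tau$ steps, however small that mass is. So if the energy stays in the band, the band is typical for $\pi_{\beta'}$ and the chain is already warm.

\subsection{Failure of Fixed Schedules}

Here and in Section 5 we use an elementary inequality. Let $p$ be positive weights on a finite tree with root $o$, and let $x^-$ denote the parent of $x$. Suppose that the children of each vertex have total weight at most one third of its own. Then
\begin{equation}\label{tree}
\sum_xp(x)\big(g(x)-g(o)\big)^2\leq6\sum_{x\neq o}p(x)\big(g(x)-g(x^-)\big)^2 .
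\end{equation}
To see this, assume $g(o)=0$ and sum $g(x)^2\leq2g(x^-)^2+2(g(x)-g(x^-))^2$ against $p$. The first term on the right contributes at most two thirds of the left side.

\begin{prop}\label{fixed}
Let $\tau\geq24$, let $L\geq16$ be a power of two, and let $b=3$. For every sequence $\beta_1,\dots,\beta_n\in[0,b]$ with $n\leq c\tau L/\log L$, there is a problem satisfying (i), with $D\leq2L$ and $J\leq3L$, for which $\pi_0P_{\beta_1}\cdots P_{\beta_n}$ is at TV distance at least $1/2$ from $\pi_b$.
\end{prop}

\begin{proof}
Let $\A=\{0,\dots,L-1\}$, $\mu_x=-x$ and $\pi_0(x)\propto e^{-\beta_*x}$, where $\beta_*\in[1,2]$. The bounds on $D$ and $J$ follow from (\ref{free}) and (\ref{jeff}).

Given $\beta$, let $R\ge1$ be the least power of two that is at least $\min\{L/2,\,2/|\beta-\beta_*|\}$. Cut $\A$ into blocks of $R$ consecutive states. Consider the move that chooses at random the even or the odd pairing of adjacent blocks, and resamples from $\pi_\beta$ within the current pair (or unpaired end block). If $p_i$ and $\bar g_i$ are the mass of block $i$ and the mean of $g$ on it, the Dirichlet form of this move is
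\[
\sum_ip_i\Var(g\mid\text{block }i)+\frac12\sum_i\frac{p_ip_{i+1}}{p_i+p_{i+1}}(\bar g_i-\bar g_{i+1})^2 .
\]
This is at least $\Var_{\pi_\beta}(g)/24$. For two blocks the claim is immediate. Otherwise the masses decrease from one end by a factor of at least $e^2$ per block, and (\ref{tree}) applies. Let $P_\beta$ make this move with probability $24/\tau$ and stay put otherwise. Then (i) holds.

The expected displacement in one step is at most $48R/\tau$. For each fixed $\beta$, the average of $R$ over $\beta_*\in[1,2]$ is at most $C\log L$. Hence for some $\beta_*$ the expected final position is at most $1+Cn\log L/\tau\leq L/8$. The final position is then at least $L/2$ with probability at most $1/4$. Under $\pi_b$ this event has probability at least $3/4$.
\end{proof}

\section{Noiseless Case}

The next two lemmas will also be used with noise. We therefore prove them for an arbitrary family of positive laws $(\pi_\beta)$ and arbitrary kernels $M_\beta$ satisfying (\ref{mix}). We keep the notation $u_I=\log(\pi_\beta/\pi_{\beta'})$ and allow random labels.

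\begin{defn}[Admissible labels]
An integer valued label $\Lambda_I(x)$, computed with fresh randomness on each call, is \emph{admissible} if there is a constant $c_I$ such that, for every $x$,
\[
\PP\big(|\Lambda_I(x)-u_I(x)-c_I|>1\big)\leq\epsilon .
\]
\end{defn}
The labels of Section 2 are admissible. Define
\[
p_I:=(\pi_\beta\otimes\pi_{\beta'})\big\{(x,x'):\ |u_I(x)-u_I(x')|>1\big\}.
\]

\begin{lem}\label{attempt}
Make an attempt on $I=[\beta,\beta']$ with admissible labels, starting from $x\sim\pi_\beta$. There is a number $f_I\leq p_I+31\epsilon$ such that the law of the pair (outcome, $z$) is within TV distance $34\epsilon$ of the following law: with probability $f_I$ the outcome is failure and $z\sim\pi_\beta$, and otherwise the outcome is success and $z\sim\pi_{\beta'}$.
\end{lem}

Note that $\pi_\beta$ and $\pi_{\beta'}$ may be arbitrarily far apart.

\begin{proof}
Write $\pi,\pi',M,M',u$ for $\pi_\beta,\pi_{\beta'},M_\beta,M_{\beta'},u_I$. Whenever a label is more than $1$ away from $u+c_I$, replace it by the integer nearest to $u+c_I$. This changes the attempt with probability at most $2\epsilon$. It therefore suffices to prove the bound $32\epsilon$ for labels that are always accurate.

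Let $g_i(x):=\PP(\Lambda_I(x)=i)$. Where $g_i>0$ we have $|u-(i-c_I)|\leq1$. Since $\pi=e^u\pi'$,
\begin{equation}\label{bands}
\begin{aligned}
\|e^ug_i\|^2_{L^2(\pi')}&=\pi(e^ug_i^2)\leq e^{\,i-c_I+1}\pi(g_i),\\
\|g_j\|^2_{L^2(\pi')}&=\pi(e^{-u}g_j^2)\leq e^{-j+c_I+1}\pi(g_j).
\end{aligned}
\end{equation}
Either norm may be extremely large or small, but their product is controlled when $i$ is close to $j$.

Let $\sigma(\cdot):=\PP(\text{success},\,x'\in\cdot)$. Let $\sigma^*$ be the same measure when $x'$ is instead drawn from $\pi'$, independently of $x$. For any function $\phi$ with $|\phi|\leq1$,
\[
\sigma(\phi)=\sum_{|i-j|\leq3}\pi'\big(e^ug_i\,M'(g_j\phi)\big),\qquad
\sigma^*(\phi)=\sum_{|i-j|\leq3}\pi'(e^ug_i)\,\pi'(g_j\phi).
\]
Apply (\ref{mix}) to each term, then (\ref{bands}), and then the Cauchy--Schwarz inequality with $\sum_i\pi(g_i)=1$. This gives
\begin{equation}\label{key}
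\|\sigma-\sigma^*\|_1\leq\epsilon\sum_{|i-j|\leq3}e^{1+(i-j)/2}\sqrt{\pi(g_i)\pi(g_j)}\leq\epsilon\sum_{d=-3}^3e^{1+d/2}\leq31\epsilon .
\end{equation}

Put $f_I:=1-\sigma(\A)$. If $|u(x)-u(x')|\leq1$, the two labels differ by at most $3$. Hence $1-\sigma^*(\A)\leq p_I$, and so $f_I\leq p_I+31\epsilon$.

It remains to account for the draw of $z$. The measure $\sigma^*$ has density at most $1$ with respect to $\pi'$, so (\ref{mix}) gives $\|\sigma^*M'-\sigma^*(\A)\pi'\|_1\leq\epsilon$. Using (\ref{key}) twice,
\[
\|\sigma M'-(1-f_I)\pi'\|_1\leq63\epsilon .
\]
Similarly, $\rho(\cdot):=\PP(\text{failure},\,x\in\cdot)$ has mass $f_I$ and density at most $1$ with respect to $\pi$. Thus $\|\rho M-f_I\pi\|_1\leq\epsilon$. The total $\ell_1$ error is at most $64\epsilon$, as required.
\end{proof}

During a run of $\Cool(I_0,x)$, the list of outcomes so far determines the next interval to be attempted. We call its left endpoint the \emph{current} inverse temperature. Once the run has ended, the current inverse temperature is the right endpoint of $I_0$, and nothing changes any more.

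\begin{defn}[Ideal run]
In the \emph{ideal run}, each attempt on an interval $I$ fails independently with probability $f_I$. Given the list of outcomes so far, the current arm has law $\pi_\beta$, where $\beta$ is the current inverse temperature.
\end{defn}

\begin{lem}\label{run}
Suppose that $\epsilon\leq1/250$, that the labels are admissible, and that $x\sim\pi_\beta$, where $\beta$ is the left endpoint of $I_0$. Let $S:=\sum_Ip_I$, where $I$ ranges over $I_0$ and all its dyadic subintervals. For every integer $r\geq0$:
\begin{enumerate}
\item[(a)] After $r$ attempts, the laws of (list of outcomes, current arm) in the actual and ideal runs are within TV distance $34\epsilon r$.
\item[(b)] The number $N$ of attempts in the ideal run satisfies $\PP(N>r)\leq e^{2S-r/4}$. In particular, $\EX N\leq8S+6$.
\end{enumerate}
\end{lem}

\begin{proof}
An actual attempt acts on the pair (list, arm) as a Markov kernel. By Lemma \ref{attempt}, applied conditionally on the list, this kernel maps the ideal law after $i$ attempts to within $34\epsilon$ of the ideal law after $i+1$ attempts. Markov kernels do not increase TV distance, so (a) follows by induction.

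For (b), let $F$ be the number of failures among the first $r$ attempts. The number of pending intervals starts at one, rises by one at a failure, and falls by one at a success. Hence $N>r$ implies $F\geq r/2$. No interval is attempted twice, so the conditional failure probabilities of the first $r$ attempts always sum to at most $S+31\epsilon r$. Since $1+(e-1)f\leq e^{2f}$, the exponential supermartingale gives $\EX e^F\leq e^{2S+62\epsilon r}\leq e^{2S+r/4}$. Markov's inequality proves the tail bound, and summing over $r$ bounds the mean.
\end{proof}

We now return to Gibbs measures and estimate $S$. Define
\[
\lambda:=\lceil\log_2(2+J)\rceil,\qquad \ell:=\int_0^b\sqrt{\Var_{\pi_\beta}(\mu)}\,d\beta .
\]
The quantity $\ell$ is the thermodynamic length of the path \cite{nulton}. Also put
\[
\bar p_I:=\min\big\{1,\ (\pi_\beta+\pi_{\beta'})(|u_I|>1/4)\big\}\geq p_I,
\]
and let $\bar S(I_0)$ be the sum of $\bar p_I$ over $I_0$ and its dyadic subintervals.

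\begin{lem}\label{count}
For every interval $I_0$ we have $\bar S(I_0)\leq24\sqrt{J_{I_0}}$. Moreover,
\[
\bar S([0,b])\leq C\min\big\{\lambda+\sqrt{\lambda D},\ 1+\lambda\ell\big\}.
\]
\end{lem}

\begin{proof}
We have the pointwise identity $\pi_\beta-\pi_{\beta'}=\tanh(u_I/2)(\pi_\beta+\pi_{\beta'})$. Markov's inequality, applied to $u_I\tanh(u_I/2)$ and to $|\tanh(u_I/2)|$, gives
\begin{equation}\label{pbar}
\bar p_I\leq33J_I,\qquad \bar p_I\leq9\|\pi_\beta-\pi_{\beta'}\|_1 .
\end{equation}
By (\ref{jeff}), the values of $J_I$ over the $2^i$ intervals of generation $i$ sum to $2^{-i}J_{I_0}$. Therefore
\[
\bar S(I_0)\leq\sum_{i\geq0}\min\{2^i,\,33\cdot2^{-i}J_{I_0}\}\leq4\sqrt{33J_{I_0}}\le 24\sqrt{J_{I_0}} .
\]

Next let $B_i:=[2^{-i}b,2^{1-i}b]$ for $1\leq i\leq\lambda$, and let $B_*:=[0,2^{-\lambda}b]$. Apart from the $\lambda$ intervals $[0,2^{-i}b]$ with $0\le i<\lambda$, every dyadic interval lies in $B_*$ or in some $B_i$. We have $J_{B_*}\leq2^{-\lambda}J\leq1$. The derivative of $\pi_\beta(\mu)$ is $-\Var_{\pi_\beta}(\mu)$, and the derivative of $\KL(\pi_\beta\|\pi_0)$ is $\beta\Var_{\pi_\beta}(\mu)$. Since $|B_i|\leq\beta$ on $B_i$,
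\[
\sum_iJ_{B_i}=\sum_i|B_i|\int_{B_i}\Var_{\pi_\beta}(\mu)\,d\beta\leq\int_0^b\beta\Var_{\pi_\beta}(\mu)\,d\beta=D .
\]
The first part and the Cauchy--Schwarz inequality now give $\bar S([0,b])\leq\lambda+24+24\sqrt{\lambda D}$.

Finally, $\|\partial_\beta\pi_\beta\|_1\leq\sqrt{\Var_{\pi_\beta}(\mu)}$. By the second bound in (\ref{pbar}), each generation contributes at most $9\ell$. By the first, the generations $i\geq\lambda$ contribute at most $66\cdot2^{-\lambda}J\leq66$ in total.
\end{proof}

\begin{thm}\label{main}
Assume (i) and (ii), and let $\delta\in(0,1/2]$. For a suitable absolute constant $C$, set
\[
r:=\Big\lceil C\Big(\min\big\{\lambda+\sqrt{\lambda D},\ 1+\lambda\ell\big\}+\log\frac1\delta\Big)\Big\rceil,\qquad \epsilon:=\frac{\delta}{250r}.
\]
Run $\Cool([0,b],x)$, and return an error symbol if it has not ended after $r$ attempts. Then the output is within TV distance $\delta$ of $\pi_b$. The algorithm uses at most $2r$ energy evaluations for its labels and
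\[
\mathcal O\big(\tau\,r\log(r/\delta)\big)
\]
steps of the chains. Since $D\leq h$, this is $\tilde{\mathcal O}(\tau\sqrt h)$.
\end{thm}

\begin{proof}
By Lemma \ref{count}, we may choose $C$ so that $r\geq8S+4\log(2/\delta)$. By Lemma \ref{run}(b), the ideal run ends within $r$ attempts with probability at least $1-\delta/2$. On that event its output has law exactly $\pi_b$. By Lemma \ref{run}(a), passing to the actual run adds an error of at most $34\epsilon r\leq\delta/2$.
\end{proof}

\begin{cor}\label{exactregret}
Let $n\geq3$, and assume (i)--(iii) with $b=nh$. With exact observations, SA achieves $R_n\leq C\tau\sqrt h\,\log^2n$.
\end{cor}

\begin{proof}
As $R_n\leq2n$, we may assume $n\geq\tau\sqrt h$. Then $J\leq2b\le 2n^3$, so $\lambda=\mathcal O(\log n)$. Run the sampler with $\delta=1/n$ and play its output in the remaining rounds. A Metropolis step takes at most two pulls, one at the proposal and one to step back. After a failed attempt, the learner returns to $x$ by retracing at most $T$ moves. Sampling thus takes $\mathcal O(rT)=\mathcal O(\tau\sqrt h\log^2n)$ rounds. By (\ref{free}), the remaining rounds cost at most $nh/b+2n\delta=3$.
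\end{proof}

\begin{rem}
The recursion itself does not use $D$, $J$ or $\ell$. Any smaller $\epsilon$ also works, so a crude bound on $r$ suffices and enters the cost only through a logarithm. The proofs apply unchanged to bounded measurable energies on a general state space.
\end{rem}

\begin{rem}
Theorem \ref{main} can be applied directly to spectral gap bounds proved by canonical paths. For example, on a graph with $v$ vertices and $m$ edges, the Jerrum--Sinclair chain on matchings has relaxation time $\mathcal O(vm)$ at every activity at most $1$. The mixing bound deduced from this is $\tilde{\mathcal O}(v^2m)$ \cite{js}. Activity $1/m$ can be sampled by rejection, and the path from there to activity $1$ has $D\le J\leq v\log m$. The same chain therefore gives an almost uniform matching in $\tilde{\mathcal O}(v^{3/2}m)$ steps.
\end{rem}

\section{Noisy Simulated Annealing}

We now assume (i)--(iii) and observe only noisy losses. Substituting sample averages into the Metropolis rule generally destroys reversibility, and with it our knowledge of the stationary law. We instead construct a step that is exactly reversible for a slightly perturbed Gibbs measure. The step must also reject bad proposals early, since every pull of a proposal adds to the regret.

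\subsection{Construction of a Reversible Chain}

The construction is related to pseudo-marginal methods \cite{andrieu} and to the use of thinning to refresh auxiliary variables \cite{desa}. A sequential acceptance rule with detailed balance was given in \cite{ball} for Gaussian noise of known variance.

Fix $\beta\geq1$, and let $m:=\lceil100\beta^2\rceil$ and $B:=m/\beta\in[100\beta,101\beta]$. Write $\bar X_a$ for the loss $X_a$ clipped to $[-B,B]$. One step from the current arm $x$ proceeds as follows.
\begin{enumerate}
\item Draw $y\sim q(x,\cdot)$ and an exponential variable $E$ of mean one. Set $W_0=0$.
\item For $i=1,\dots,m$, do the following. Pull $x$ repeatedly, keeping a clipped loss $z$ with probability $e^{-1-z/B}$, until one is kept, and call it $Z_i$. Pull $y$ once, and call the clipped loss $Y_i$. Set $W_i=W_{i-1}+Y_i-Z_i$. If $W_i>BE$, reject $y$ and end the step.
\item If $y$ has not been rejected, move to $y$.
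\end{enumerate}
Let $\tilde P_\beta$ be the resulting kernel, and define
\[
U_\beta(a):=-m\log\EX e^{-\bar X_a/B},\qquad \tpi_\beta(a)\propto\pi_0(a)e^{-U_\beta(a)}.
\]

\subsection{Perturbation Bounds}

\begin{lem}\label{step}
For $1\leq\beta\leq b$:
\begin{enumerate}
\item[(a)] $|U_\beta(a)-\beta\mu_a|\leq0.02$ for all $a$. Hence $e^{-0.04}\leq\tpi_\beta/\pi_\beta\leq e^{0.04}$.
\item[(b)] $\tilde P_\beta$ is reversible with respect to $\tpi_\beta$, and satisfies the inequality in (i) with constant $3\tau$.
\item[(c)] The expected regret of one step from $x$ is at most $C(\beta^2\Delta_x+\beta)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Since $(|t|-B)^+\leq t^2/(4B)$, clipping changes the mean by at most $1/(4B)$. Jensen's inequality and the bound $e^t\leq1+t+t^2$ for $|t|\leq1$ give
\[
\beta\EX\bar X_a-m/B^2\leq U_\beta(a)\leq\beta\EX\bar X_a .
\]
The claim follows because $m/B^2=\beta/B\leq0.01$.

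(b) Let $\alpha(x,y)$ be the probability of accepting the proposal $y$. Averaging over $E$,
\[
\alpha(x,y)=\EX\exp\Big(-\frac1B\max_{0\leq i\leq m}W_i\Big).
\]
The vector $(Z_1,\dots,Z_m)$ has density $e^{U_\beta(x)-\sum_jz_j/B}$ with respect to the law of $m$ independent copies $V_1,\dots,V_m$ of $\bar X_x$. Therefore
\[
e^{-U_\beta(x)}\alpha(x,y)=\EX\exp\bigg(-\frac1B\max_{0\leq i\leq m}\Big(\sum_{j\leq i}Y_j+\sum_{j>i}V_j\Big)\bigg).
\]
Reversing the order of the indices shows that the right side is symmetric in $x$ and $y$. Since $\pi_0(x)q(x,y)$ is also symmetric, $\tilde P_\beta$ is reversible.

For $s\in[0,1/B]$, tilting the law of $\bar X_x$ by $e^{-sz}$ gives a density at most $e^2$, and hence a second moment at most $e^2$. The derivative of the tilted mean in $s$ is minus the tilted variance. Thus $|\EX Z_1-\EX\bar X_x|\leq e^2/B$. Writing $d:=\mu_y-\mu_x$ and $\tilde d:=\EX(Y_1-Z_1)$, we obtain
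\begin{equation}\label{drift}
|\tilde d-d|\leq8/B\leq0.08/\beta,\qquad \Var(Y_1-Z_1)\leq9 .
\end{equation}
Doob's inequality gives $\EX\max_iW_i\leq m\tilde d^{\,+}+6\sqrt m$. Since $\sqrt m/B\leq0.1$, Jensen's inequality yields
\[
\alpha(x,y)\geq e^{-\beta d^+-0.68}\geq\tfrac12e^{-\beta d^+}.
\]
By (a), the Dirichlet form of $\tilde P_\beta$ is at least $\frac12e^{-0.04}\E_\beta$, while $\Var_{\tpi_\beta}\leq e^{0.04}\Var_{\pi_\beta}$. As $2e^{0.08}<3$, this proves (b).

(c) A loss of $x$ is kept with probability at least $e^{-2}$, so the expected number of pulls of $x$ is at most $e^2m$. Let $N\leq m$ be the number of pulls of $y$. Each costs $\Delta_x+d$, so it suffices to show that $d\,\EX N\leq4B$.

If $d\leq1/\beta$, then $d\,\EX N\leq m/\beta=B$. Otherwise $\tilde d\geq0.92\,d$ by (\ref{drift}). We have $W_{N-1}\leq BE$, and each increment is at most $2B$. Wald's identity gives $\tilde d\,\EX N=\EX W_N\leq3B$, which proves the claim.
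\end{proof}

\subsection{Regret Bound}

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 2:} Annealing by bisection with noisy losses

\smallskip
\textbf{Input:} A horizon $n$, the bound $\tau$, and a power of two $b$.

\smallskip
\textbf{Initialization:} Let $\epsilon:=n^{-4}/250$ and $T:=\lceil12\tau\log(1/\epsilon)\rceil$. Use the kernels $\tilde M_\beta:=((\mathrm{Id}+\tilde P_\beta)/2)^T$ in place of $M_\beta$. For $I=[\beta,\beta']$, let $\Lambda_I(x)$ be the integer nearest to $(\beta'-\beta)\hat\mu_x$, where $\hat\mu_x$ is the median of $\lceil8\log(1/\epsilon)\rceil$ averages, each over $\lceil64\beta^2\rceil$ fresh pulls of $x$.

\smallskip
\textbf{(a)} Draw $x\sim\pi_0\tilde M_1$.

\smallskip
\textbf{(b)} For $\beta=1,2,4,\dots,b/2$, replace $x$ by $\Cool([\beta,2\beta],x)$. When an attempt fails, return to its starting arm by retracing the trial run.

\smallskip
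\textbf{(c)} Play $x$ in all remaining rounds.
\end{minipage}}
\end{center}
Consecutive pulls of this algorithm are always equal or adjacent, and it keeps no table of estimates.

\begin{thm}\label{noisy}
Assume (i)--(iii), and let $n\geq3$ and $Q:=\tau\sqrt h\log n$. For every power of two $b\in[1,\sqrt n]$, Algorithm 2 satisfies
\[
R_n\leq Ch\Big(Qb+\frac nb\Big).
\]
In particular, if $b$ is the largest power of two not exceeding $\max\{1,\sqrt{n/Q}\}$, then
\[
R_n\leq C\,h^{5/4}\sqrt{\tau\,n\log n}.
\]
\end{thm}

\begin{proof}
Since $R_n\leq2n$, we may assume $Q\leq n$. We apply Lemmas \ref{attempt} and \ref{run} to the family $(\tpi_\beta)$. By Lemma \ref{step}(b), the kernels $\tilde M_\beta$ satisfy (\ref{mix}). Every attempted interval $[\beta,\beta']$ has $\beta'\leq2\beta$.

\emph{Labels and number of attempts.} By Chebyshev's and Hoeffding's inequalities, $|\hat\mu_x-\mu_x|\leq1/(4\beta)$ except with probability $\epsilon$. By Lemma \ref{step}(a), $\log(\tpi_\beta/\tpi_{\beta'})$ is within $0.04$ of $(\beta'-\beta)\mu$ plus a constant. Thus the labels are admissible.

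If $\log(\tpi_\beta/\tpi_{\beta'})$ differs by more than $1$ at two arms, then the unperturbed function $u_I$ exceeds $1/4$ in absolute value at one of them. So the numbers $p_I$ of the family $(\tpi_\beta)$ are at most $2\bar p_I$. By (\ref{free}) and (\ref{jeff}), $J_{[\beta,2\beta]}\leq\beta\pi_\beta(\Delta)\leq h$. Lemmas \ref{run}(b) and \ref{count} now show that the ideal run makes $\mathcal O(\sqrt h)$ attempts in expectation in each call of step (b).

\emph{Regret of one attempt from equilibrium.} Let $x\sim\tpi_\beta$, and let $\nu_t$ be the law after $t$ lazy steps at $\beta'$. Since $Z$ is nonincreasing, $\log(\tpi_\beta/\tpi_{\beta'})\leq(\beta'-\beta)\Delta+0.08$. Relative entropy does not increase along the chain, so
\[
\KL(\nu_t\|\tpi_{\beta'})\leq\KL(\tpi_\beta\|\tpi_{\beta'})\leq\beta\tpi_\beta(\Delta)+0.08\leq2h .
\]
By (\ref{free}) and Lemma \ref{step}(a), it follows that $\nu_t(\Delta)\leq4h/\beta$ for all $t\geq0$.

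The trial run has the laws $\nu_0,\dots,\nu_T$. Restricted to the event of success, the laws during the draw of $z$ are dominated by $\nu_T,\dots,\nu_{2T}$. Restricted to failure, they are dominated by $\tpi_\beta=\nu_0$. By Lemma \ref{step}(c), all these steps have expected regret at most $CT\beta h$. Retracing costs at most $\sum_{t\le T}\nu_t(\Delta)$. The labels use $\mathcal O(\beta^2T)$ pulls at arms with laws $\nu_0$ and $\nu_T$. The whole attempt therefore has expected regret at most $CT\beta h$.

\emph{Summation.} Step (a) has expected regret $\mathcal O(T)$. Since $\pi_0\leq8\tpi_1$, it ends within TV distance $4\epsilon$ of $\tpi_1$, by (\ref{mix}). Each attempt uses at least one pull, so only the first $n$ attempts matter. The induction in Lemma \ref{run}(a) continues across successive calls of $\Cool$. Hence, after any number $i\le n$ of attempts, the actual and ideal laws are within $38\epsilon n$ of each other.

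From an arbitrary arm, an attempt has expected regret at most $CTb^2\leq Cn^2$. Replacing the actual law by the ideal one, at the start of each of these attempts and of step (c), therefore changes the regret bound by at most $C\epsilon n^4\leq C$. Under the ideal laws, step (c) costs at most $n\tpi_b(\Delta)\leq2nh/b$. Altogether,
\[
R_n\leq CT+\sum_{\beta=1,2,4,\dots,b/2}C\sqrt h\cdot T\beta h+\frac{2nh}b\leq Ch\Big(Qb+\frac nb\Big).\qedhere
\]
\end{proof}

\section{Lower Bounds}

We show that the powers of $h$ obtained above cannot be improved. The hard instances reveal only how long a prefix the query shares with a hidden word, as in the LeadingOnes problem \cite{droste}. The weights are chosen so that about $\sqrt h$ bottlenecks must be crossed in succession, while at any one temperature the relaxation time is that of a single bottleneck.

\subsection{Construction of the Landscape}

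Let $w\geq24$ and $K$ be integers, put $L:=w^2$, and suppose that $K\geq L$ and $1+\log K\leq w$. The arms are the words of length at most $L$ whose $j$th letter lies in $\{1,\dots,K\}$ if $j\equiv1\pmod w$, and in $\{1,2\}$ otherwise. The $w$ positions of the first kind are called \emph{gates}. The words form a tree rooted at the empty word.

Let $\psi$ be the $w$-periodic function on the integers given by
\[
\psi(j):=\min\big\{j-1-\log K,\ \max\{-\log w,\ j-w\}\big\},\qquad1\leq j\leq w .
\]
Then $\psi(0)=\psi(w)=0$, $\psi(1)=-\log K$, and $0\leq\psi(j)-\psi(j-1)\leq1$ for $2\leq j\leq w$. Moreover,
\begin{equation}\label{psi}
\sum_{j=1}^we^{\psi(j)}\leq\sum_{j=1}^w\Big(\frac1w+e^{j-w}\Big)\leq3,\qquad
\sum_{j=1}^we^{-\psi(j)}\leq\sum_{j=1}^w\big(Ke^{1-j}+w\big)\leq3K .
\end{equation}
Define
\[
\rho_j:=e^{\psi(j)-\psi(j-1)-3-j/L},\qquad \pi_0(x)\propto\prod_{j=1}^{|x|}\rho_j .
\]
The children of any word have total weight at most $2e^{-2}<1/3$ times its own. In particular,
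\begin{equation}\label{entropy}
\log\frac1{\min_x\pi_0(x)}\leq1+\log K+4L\leq5L .
\end{equation}
The proposal $q$ moves from $x$ to its parent with probability $1/2$, moves to each child with probability $\rho_{|x|+1}/2$, and otherwise stays at $x$. It is reversible with respect to $\pi_0$.

Let $\theta$ be a hidden word of length $L$, and let $\kappa(x)$ be the length of the longest common prefix of $x$ and $\theta$. For a slope $0<\xi\leq1/(4L)$, set
\begin{equation}\label{energy}
\mu_x=\Delta_x:=\xi\,\mathrm{dist}(x,\theta)=\xi\big(L+|x|-2\kappa(x)\big)\geq\xi\big(L-\kappa(x)\big).
\end{equation}
Note that $\mu_x\le 1/2$, and that neither $\pi_0$ nor $q$ depends on $\theta$.

We will use the discrete Hardy inequality \cite{miclo} in the following form. For positive masses $p_1,\dots,p_N$, positive conductances $c_1,\dots,c_N$ and reals $g_0,\dots,g_N$,
\begin{equation}\label{hardy}
\sum_{i=1}^Np_i(g_i-g_0)^2\leq4\max_j\bigg\{\Big(\sum_{i\geq j}p_i\Big)\Big(\sum_{i\leq j}\frac1{c_i}\Big)\bigg\}\sum_{i=1}^Nc_i(g_i-g_{i-1})^2 .
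\end{equation}

\begin{lem}\label{gap}
There is an absolute constant $C_0$ such that, for all $\theta$ and $\xi$, the Metropolis chains satisfy $\Var_{\pi_\beta}(g)\leq C_0K\,\E_\beta(g)$ for all $g$ and all $\beta\geq0$.
\end{lem}

\begin{proof}
Put $s:=\beta\xi$ and $\pi:=\pi_\beta$. The conductance of an edge $\{x,y\}$ is $\pi(x)P_\beta(x,y)$. Let $\theta_j$ be the prefix of $\theta$ of length $j$, and call the path $\theta_0,\dots,\theta_L$ the \emph{spine}.

\emph{Side trees.} The set $\A_j:=\{x:\kappa(x)=j\}$ is a tree rooted at $\theta_j$, in which the energy increases away from the root. So $\pi$ satisfies the hypothesis of (\ref{tree}) on $\A_j$, and $\pi(\A_j)\leq\frac32\pi(\theta_j)$. The edge from $x\in\A_j\setminus\{\theta_j\}$ to its parent has conductance $\pi(x)/2$. Hence
\begin{equation}\label{side}
\sum_j\sum_{x\in\A_j}\pi(x)\big(g(x)-g(\theta_j)\big)^2\leq12\,\E_\beta(g).
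\end{equation}

\emph{The spine.} We have $\pi(\theta_j)=e^{\psi(j)}G_j$, where
\[
G_j\propto\exp\Big((s-3)j-\frac{j(j+1)}{2L}\Big).
\]
The move from $\theta_{j-1}$ to $\theta_j$ lowers the energy. The conductance of this edge is therefore
\begin{equation}\label{cond}
\tfrac12\pi(\theta_{j-1})\rho_j\geq\tfrac12e^{-4}e^{\psi(j)}\min\{G_{j-1},G_j\}.
\end{equation}
Let $j_0$ maximize $G$ on $\{0,\dots,L\}$. The second differences of $\log G$ equal $-1/L$. So if $i$ lies between $j_0$ and $j$, and $|j-i|=t$, then
\begin{equation}\label{gauss}
G_j\leq G_i\,e^{-t(t-1)/(2L)} .
\end{equation}
Let $F$ be nonnegative and $w$-periodic. Splitting the range of $t$ into blocks of length $w=\sqrt L$ gives, for any $j$,
\begin{equation}\label{period}
\sum_{t\geq0}F(j\pm t)\,e^{-t(t-1)/(2L)}\leq\sum_{v\geq0}e^{-v(v-1)/2}\sum_{i=1}^wF(i)\leq3\sum_{i=1}^wF(i).
\end{equation}

Fix $j\neq j_0$. By (\ref{psi}), (\ref{gauss}) and (\ref{period}) with $F=e^\psi$, the mass of $\theta_j$ and of the spine vertices beyond it, as seen from $\theta_{j_0}$, is at most $9G_j$. By (\ref{cond}) and the same estimates with $F=e^{-\psi}$, the reciprocal conductances between $\theta_{j_0}$ and $\theta_j$ sum to at most $18e^4K/G_j$. The product of these two bounds is $\mathcal O(K)$. Applying (\ref{hardy}) on each side of $j_0$,
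\begin{equation}\label{spine}
\sum_j\pi(\theta_j)\big(g(\theta_j)-g(\theta_{j_0})\big)^2\leq CK\,\E_\beta(g).
\end{equation}
Finally, $\Var_\pi(g)\leq\sum_x\pi(x)(g(x)-g(\theta_{j_0}))^2$. This is at most twice the left side of (\ref{side}) plus three times the left side of (\ref{spine}).
\end{proof}

\subsection{Query and Regret Bounds}

\begin{thm}\label{lower}
There are absolute constants $c,C>0$ such that the following holds whenever $\tau\geq2$ and $h\geq C\log^2\tau$.
\begin{enumerate}
\item[(a)] Consider a randomized algorithm that knows $\pi_0$, and that in one operation can evaluate $\mu$ at any arm or make one step of any $P_\beta$ from any arm. If it uses at most $c\tau\sqrt h$ operations, then there is a problem satisfying (i), with $D\leq h$ and $J\leq3h$, on which its output is at TV distance more than $1/2$ from $\pi_b$.
\end{enumerate}
Suppose in addition that $h\leq\tau$. Then there are $\pi_0$ and $q$, with $\min_x\pi_0(x)\geq e^{-h}$, for which the following holds for every learner, even one that knows $q$ and may pull any arm in any round.
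\begin{enumerate}
\item[(b)] For every $n$, some instance with exact observations has $R_n\geq c\min\{n,\ \tau\sqrt h\}$.
\item[(c)] For every $n\geq h$, some instance with Gaussian losses has $R_n\geq c\min\{n,\ h^{5/4}\sqrt{\tau n}\}$.
\end{enumerate}
The instances in (b) and (c) have $\EX X_a^2\le1$, and their Metropolis chains satisfy (i) for every $b$.
\end{thm}

\begin{proof}
First suppose that $h\leq\tau$. Let $C_1:=\max\{C_0,5\}$, and use the construction with $w:=\lfloor\sqrt{h/C_1}\rfloor$ and $K:=\lfloor\tau/C_1\rfloor$. The conditions on $w$ and $K$ hold if $C$ is large. Lemma \ref{gap} gives (i), and (\ref{entropy}) gives $\min\pi_0\geq e^{-h}$. Draw $\theta$ uniformly at random. It suffices to prove each bound on average over $\theta$, for deterministic algorithms.

\medskip
\emph{Exact observations.} Take $\xi=1/(4L)$. Evaluating $\mu_x$ amounts to learning $\kappa(x)$. Condition on the binary letters of $\theta$. Say that a query \emph{tests} gate $i$ if it agrees with $\theta$ before that gate and has a letter there. It \emph{passes} the gate if this letter is correct.

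Until gate $i$ is passed, all answers are determined by the letters of $\theta$ before that gate. Those letters therefore determine the order in which distinct candidates for gate $i$ are tested. Complete this order arbitrarily, and let $H_i$ be the position of the correct letter in it. The variables $H_i$ are independent and uniform on $\{1,\dots,K\}$.

Each query fails at most one test. So at least $\sum_{i\leq v}(H_i-1)$ queries are made before gate $v:=\lceil w/2\rceil$ is passed. By Hoeffding's inequality, this sum exceeds $n_0:=v(K-1)/4$ with probability at least $1-e^{-v/8}\geq3/4$. On that event, each of the first $n_0$ queries has $\kappa\leq(v-1)w<L/2$, and so has regret at least $1/8$ by (\ref{energy}). Since $n_0\geq c\tau\sqrt h$, this proves (b).

For (a), take $b=7/\xi$. Then $D\le h$ and $J\leq14L\leq3h$. Since $\psi\leq0=\psi(L)$, we have $\pi_b(\theta_{L-t})\leq e^{-3t}\pi_b(\theta)$. Together with $\pi_b(\A_j)\leq\frac32\pi_b(\theta_j)$, this gives $\pi_b(\theta)\geq0.9$. A Metropolis step can be simulated with two evaluations, and we count the output as one more query. An algorithm with at most $(n_0-1)/2$ operations thus outputs $\theta$ with probability at most $1/4$. This proves (a) for $h\leq\tau$.

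If $\tau<h$, take the instance just built for the pair $(h,h)$ in place of $(\tau,h)$, enlarging $C$ if necessary. Replace each kernel by $t:=\lceil8h/\tau\rceil$ lazy Metropolis steps. On functions of mean zero, the new kernel has norm at most $e^{-t/(4h)}\leq e^{-2/\tau}\leq1-1/\tau$, so it satisfies (i). One operation can be simulated with at most $t+1\leq10h/\tau$ evaluations. Since $ch^{3/2}$ evaluations are needed, so are $c\tau\sqrt h/10$ operations.

\medskip
\emph{Noisy observations.} Let $X_a$ be normal with mean $\mu_a$ and variance $1/2$, so that $\EX X_a^2\leq1$. Set
\[
V:=\Big\lceil\frac{8n}w\Big\rceil,\qquad \xi:=\min\bigg\{\frac1{4L},\ \sqrt{\frac K{768V}}\bigg\}.
\]
As $n\geq w\ge24$, we have $V\leq9n/w\leq n/2$.

Fix $j\in\{0,w,\dots,L-w\}$, so that position $j+1$ is a gate. Let $N_j$ be the number of rounds $t\leq n$ with $\kappa(a_t)\geq j$. Call the first $\min\{N_j,V\}$ of them \emph{marked}, and let $Y_j$ be the number of marked rounds with $\kappa(a_t)>j$. We claim that
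\begin{equation}\label{claim}
\EX Y_j\leq V/4 .
\end{equation}

To prove this, consider the null model in which $\kappa$ is replaced by $\min\{\kappa,j\}$ in the formula for $\mu$. Under the null model, the letters of $\theta$ after position $j$ are independent of the history and of $\theta_j$. Given the history and $\theta_j$, a marked round therefore satisfies
\[
\PP\big(\kappa(a_t)-j\geq i\big)\leq K^{-1}2^{1-i}\quad(i\geq1),\qquad \EX\big(\kappa(a_t)-j\big)^2\leq6/K .
\]
In particular, $Y_j$ has mean at most $V/K$ under the null model.

Stop the history at the $V$th marked round, or at round $n$ if that comes first. Up to this time the two models differ only in marked rounds, where the KL divergence between the two loss distributions is $4\xi^2(\kappa(a_t)-j)^2$. By the chain rule, the divergence of the null law of ($\theta$, stopped history) from the true law is at most $24\xi^2V/K\leq1/32$. By Pinsker's inequality their TV distance is at most $1/8$. Since $Y_j\in[0,V]$ is a function of this pair, $\EX Y_j\leq V/K+V/8$, which proves (\ref{claim}).

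At least $\min\{N_j,V\}-Y_j$ rounds have $\kappa(a_t)=j$ exactly. Put $j_*:=w\lfloor w/2\rfloor$, and suppose that $\PP(N_{j_*}\geq V)\geq1/2$. Since $N_j$ is nonincreasing in $j$, summing over $j=0,w,\dots,j_*$ would give
\[
n\geq\big(\lfloor w/2\rfloor+1\big)\Big(\frac V2-\frac V4\Big)>\frac{wV}8\geq n,
\]
a contradiction. So with probability more than $1/2$, at least $n-V\geq n/2$ rounds have $\kappa(a_t)<j_*\leq L/2$. By (\ref{energy}), the regret averaged over $\theta$ is at least
\[
\frac{n\xi L}8\geq c\min\big\{n,\ L\sqrt{wKn}\big\}\geq c\min\big\{n,\ h^{5/4}\sqrt{\tau n}\big\}.\qedhere
\]
\end{proof}

\begin{rem}
Logarithmic gaps remain between the upper and lower bounds. In the noisy case the gap is a factor $\sqrt{\log n}$. Also, all our upper bounds require (i) along the whole path to $b$. On a landscape with energy barriers the best admissible $\tau$ grows exponentially in $b$ \cite{holley}. Theorems \ref{main} and \ref{noisy} then hold with that value of $\tau$: they reduce the dependence on the entropy, and do not remove the cost of the barriers.
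\end{rem}

\section*{Appendix. List of Notations}

\begin{center}
\begin{tabular}{ll}
\hline
Notation & Description\\
\hline
$\pi_\beta$, $P_\beta$, $b$ & Gibbs measure, its Markov kernel, target inverse temperature\\
$\tau$, $h$ & Bounds on the relaxation time and on $\log(1/\pi_0(a^*))$\\
$D$, $J$ & $\KL(\pi_b\|\pi_0)$ and its symmetrization\\
$\lambda$, $\ell$ & $\lceil\log_2(2+J)\rceil$ and the thermodynamic length\\
$M_\beta$, $T$, $\epsilon$ & Lazy $T$-step kernel and its contraction factor, see (\ref{mix})\\
$u_I$, $\Lambda_I$ & Log density ratio across $I$ and its integer label\\
$\tpi_\beta$, $\tilde P_\beta$ & Stationary law and kernel of the noisy step\\
$L$, $w$, $K$ & Depth, number of gates and gate alphabet size in Section 5\\
\hline
\end{tabular}
\end{center}

\begin{thebibliography}{99}

\bibitem{kirk} S.~Kirkpatrick, C.~D. Gelatt, and M.~P. Vecchi, ``Optimization by simulated annealing,'' \emph{Science}, vol.~220, pp.~671--680, 1983.

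\bibitem{shah} S.~M. Shah, ``Making simulated annealing sample efficient for discrete stochastic optimization,'' arXiv:2009.06188, 2020.

\bibitem{hajek} B.~Hajek, ``Cooling schedules for optimal annealing,'' \emph{Mathematics of Operations Research}, vol.~13, pp.~311--329, 1988.

\bibitem{holley} R.~Holley and D.~Stroock, ``Simulated annealing via Sobolev inequalities,'' \emph{Communications in Mathematical Physics}, vol.~115, pp.~553--569, 1988.

\bibitem{gelfand} S.~B. Gelfand and S.~K. Mitter, ``Simulated annealing with noisy or imprecise energy measurements,'' \emph{Journal of Optimization Theory and Applications}, vol.~62, pp.~49--62, 1989.

\bibitem{gutjahr} W.~J. Gutjahr and G.~C. Pflug, ``Simulated annealing for noisy cost functions,'' \emph{Journal of Global Optimization}, vol.~8, pp.~1--13, 1996.

\bibitem{bout} C.~Bouttier and I.~Gavra, ``Convergence rate of a simulated annealing algorithm with noisy observations,'' \emph{Journal of Machine Learning Research}, vol.~20, 2019.

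\bibitem{nguyen} T.~Nguyen, A.~Shameli, Y.~Abbasi-Yadkori, A.~Rao, and B.~Kveton, ``Sample efficient graph-based optimization with noisy observations,'' in \emph{AISTATS}, 2019. arXiv:2006.02672.

\bibitem{bsvv} I.~Bez\'akov\'a, D.~\v{S}tefankovi\v{c}, V.~V. Vazirani, and E.~Vigoda, ``Accelerating simulated annealing for the permanent and combinatorial counting problems,'' \emph{SIAM Journal on Computing}, vol.~37, pp.~1429--1454, 2008.

\bibitem{svv} D.~\v{S}tefankovi\v{c}, S.~Vempala, and E.~Vigoda, ``Adaptive simulated annealing: A near-optimal connection between sampling and counting,'' \emph{Journal of the ACM}, vol.~56, no.~3, 2009.

\bibitem{kolm} V.~Kolmogorov, ``A faster approximation algorithm for the Gibbs partition function,'' in \emph{COLT}, 2018.

\bibitem{guo} H.~Guo, H.~Liu, X.~Yang, Y.~Yin, and Y.~Zhang, ``Optimal simulated annealing for partition function estimation,'' arXiv:2609.20337, 2026.

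\bibitem{hw} A.~W. Harrow and A.~Y. Wei, ``Adaptive quantum simulated annealing for Bayesian inference and estimating partition functions,'' in \emph{SODA}, 2020. arXiv:1907.09965.

\bibitem{lv} L.~Lov\'asz and S.~Vempala, ``Simulated annealing in convex bodies and an $O^*(n^4)$ volume algorithm,'' \emph{Journal of Computer and System Sciences}, vol.~72, pp.~392--417, 2006.

\bibitem{he} Y.~He, T.~Jiang, Z.~Lei, S.~Wang, and C.~Zhang, ``Understanding simulated annealing: from weak Poincar\'e inequalities to a discrete optimal transport framework,'' arXiv:2605.05877, 2026.

\bibitem{costa} P.~C.~S. Costa, M.~E.~S. Morales, D.~An, and K.~Kristjuhan, ``Adiabatic tracking and geometric schedules for classical and quantum Gibbs-state preparation,'' arXiv:2610.06268, 2026.

\bibitem{geyer} C.~J. Geyer, ``Markov chain Monte Carlo maximum likelihood,'' in \emph{Computing Science and Statistics: Proceedings of the 23rd Symposium on the Interface}, pp.~156--163, 1991.

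\bibitem{alon} N.~Alon and F.~R.~K. Chung, ``Explicit construction of linear sized tolerant networks,'' \emph{Discrete Mathematics}, vol.~72, pp.~15--19, 1988.

\bibitem{nulton} J.~D. Nulton and P.~Salamon, ``Statistical mechanics of combinatorial optimization,'' \emph{Physical Review A}, vol.~37, pp.~1351--1356, 1988.

\bibitem{js} M.~Jerrum and A.~Sinclair, ``The Markov chain Monte Carlo method: an approach to approximate counting and integration,'' in \emph{Approximation Algorithms for NP-hard Problems}, PWS, 1996.

\bibitem{andrieu} C.~Andrieu and G.~O. Roberts, ``The pseudo-marginal approach for efficient Monte Carlo computations,'' \emph{Annals of Statistics}, vol.~37, pp.~697--725, 2009.

\bibitem{desa} R.~Zhang and C.~De~Sa, ``Poisson-minibatching for Gibbs sampling with convergence rate guarantees,'' in \emph{NeurIPS}, 2019.

\bibitem{ball} R.~C. Ball, J.~Branke, and S.~Meisel, ``Optimal sampling for simulated annealing under noise,'' \emph{INFORMS Journal on Computing}, vol.~30, pp.~200--215, 2018.

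\bibitem{droste} S.~Droste, T.~Jansen, and I.~Wegener, ``Upper and lower bounds for randomized search heuristics in black-box optimization,'' \emph{Theory of Computing Systems}, vol.~39, pp.~525--544, 2006.

\bibitem{miclo} L.~Miclo, ``An example of application of discrete Hardy's inequalities,'' \emph{Markov Processes and Related Fields}, vol.~5, pp.~319--330, 1999.

\end{thebibliography}

\end{document}
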